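# Trading Clocks for Queries in Learning Nondeterministic Timed Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many membership and equivalence queries are needed to learn a nondeterministic timed automaton (NTA) with $k$ clocks when the hypotheses are NTAs with $K$ clocks. Only queries are counted: neither the running time nor the number of locations of a hypothesis is restricted. First, we consider one-clock automata that reset their clock at least once in every $d$ transitions. Real-time automata are the case $d=1$. For each fixed $d\ge2$, linearly many queries suffice with $d$ clocks, and exponentially many are necessary with $d-1$. Then we present a learning algorithm for arbitrary NTAs. For $K\ge 2k$, or $K=k=1$, it makes $O(s\cdot2^{8kh/K})$ queries, where $s$ is the description length of the target and $h$ is the length of the longest counterexample. We prove that this exponent is optimal up to a constant factor whenever $h$ exceeds a constant multiple of $K\log(2K)$. In particular, one-clock automata with $n$ locations and transitions, and with binary constants, require $2^{\Omega(n)}$ queries even with $2^{\Omega(n)}$ hypothesis clocks, if counterexamples may be exponentially long. The lower bounds need no complexity assumption, and those for one clock also hold for residual automata.

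**Additional Key Words and Phrases:** active learning, nondeterministic timed automata, real-time automata, query complexity

## 1 INTRODUCTION

In Angluin's minimally adequate teacher framework [5], a learner identifies an unknown language by asking whether a word belongs to it and whether a hypothesis recognizes it. A wrong hypothesis is answered by a counterexample. The framework has been carried over to several classes of timed automata [2], almost all of them deterministic.

An, Zhan, Zhan and Zhang [4] made the step to nondeterminism. They learn nondeterministic real-time automata (NRTAs), whose single clock is reset on every transition, by means of canonical residual automata. They measure cost by the number of queries, and their bound is polynomial in the size of the minimal deterministic automaton. They leave open the learning of nondeterministic one-clock automata and of general timed automata.

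These automata need not have deterministic equivalents, so the natural parameter is the size of the target itself. For NRTAs this causes no difficulty when only queries are counted. The majority vote of any finite set of NRTAs is again recognized by an NRTA, so the halving algorithm [15] needs only linearly many queries. For other timed automata, the product construction for the majority vote needs separate clocks for every voter. Clocks are expensive: the region graph grows exponentially with their number, and language equivalence is decidable for one clock [17] but undecidable for two [2].

This paper determines how many queries a learner must pay when it has only $K$ clocks. Our main contributions are the following.

- **A threshold just above real-time automata** (Theorem 4.2). Fix $d\ge 2$, and consider one-clock targets that reset at least once in every $d$ transitions. With $d$ clocks, the number of queries is linear in the description length. With $d-1$ clocks, targets of size $n$ require $2^{\Omega(n)}$ queries. Hence no algorithm learns one-clock NTAs with one-clock hypotheses and a number of queries polynomial in the target size and the counterexample length.
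- **An algorithm for all NTAs** (Theorems 5.4 and 5.5). For $K\ge2k$, or $K=k=1$, it learns $k$-clock targets of description length $s$ with $O(s\cdot 2^{8kh/K})$ queries, where $h$ is the length of the longest counterexample. The exponent depends on neither the alphabet nor the constants in the guards. The algorithm is not efficient in running time or hypothesis size.
- **A matching lower bound** (Theorem 6.3). If $h$ exceeds a constant multiple of $K\log(2K)$, then $2^{\Omega(kh/K)}$ queries are necessary, already for targets with $O(kh/K)$ locations and transitions.
- **The number of clocks needed for polynomial learning** (Corollaries 6.4 and 6.5). If $N$ bounds both the description length of a one-clock target and the counterexample length, then $\Theta(N/\log N)$ clocks are necessary and sufficient. With no bound on the counterexample length, the number of clocks must be exponential in the number of locations and transitions.

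*Related work.* Active learning algorithms are known for deterministic one-clock automata [3, 10, 23] and deterministic multi-clock automata [21, 22]. Kinoshita and Waga [14] extend [4] to alternating automata, still with a reset on every transition. Moerman and Sammartino [16] learn residual nominal automata and ask whether nondeterministic nominal automata can be learned efficiently. Angluin and Kharitonov [7] show, under cryptographic assumptions, that nondeterministic finite automata cannot be learned in polynomial time. Their result does not bound the number of queries. We know of no earlier superpolynomial lower bound on the number of queries for learning one-clock NTAs.

We use several known tools. The adversary in Lemma 3.1 and the outer loop of our algorithm follow the general theory of certificates [6, 9, 12, 13]. Voting among a sample of candidates [8] is the generic way to economize on hypotheses. Its analysis takes a union bound over all inputs, which our algorithm avoids. Moving an event that no clock observes is an argument going back to [2]. Codes were used to separate interactive from nondeterministic decision trees by Raz et al. [18]. The code in Section 6 is a Tanner code [20] on a random Cayley graph [1], analysed as in [19]. The new ingredients are the schedules of Section 5 and the way codewords are hidden in overlapping time intervals.

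*Organization.* Section 2 fixes the model. Section 3 derives lower bounds from linear codes, and Section 4 proves the threshold theorem. Section 5 presents the algorithm, and Section 6 proves that its exponent is optimal. Section 7 concludes.

## 2 PRELIMINARIES

Logarithms are to base 2. A *timed word* over a finite alphabet $\Sigma$ is a sequence of events $\omega=(\sigma_1,t_1)\cdots(\sigma_p,t_p)$ with $\sigma_i\in\Sigma$ and real timestamps $0=t_0\le t_1\le\dots\le t_p$. Its length is $|\omega|=p$. In a concatenation, the second word starts at the last timestamp of the first.

**Definition 2.1 (Nondeterministic timed automata).** An NTA is a tuple $\mathcal A=(Q,\Sigma,X,\Delta,Q_0,F)$, where

- $Q$ is a finite set of locations, with initial locations $Q_0$ and accepting locations $F$;
- $X$ is a finite set of clocks;
- $\Delta$ is a finite set of transitions, each with a source, an action, a guard, a set of clocks to reset, and a target.

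A guard is a conjunction of constraints $x\bowtie c$ and $x-y\bowtie c$, where $x,y\in X$, $c\in\mathbb N$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$.

Clocks start at zero. Runs and the recognized language $\mathcal L(\mathcal A)$ are defined as usual [2]. A *$k$-clock NTA* has at most $k$ clocks. The *size* of $\mathcal A$ is $|Q|+|\Delta|$. Its *description length* is the number of bits in a standard encoding, with constants in binary. Fewer than $2^{s+1}$ automata have description length at most $s$. A finite union of $k$-clock NTAs is again a $k$-clock NTA, since the components can share their clocks.

For $\kappa\in\mathbb N$, the *regions* are the points $0,\dots,\kappa$, the open unit intervals between them, and $(\kappa,\infty)$. We write $[\![\tau]\!]$ for the region containing $\tau$.

**Definition 2.2 (Measured pairs).** Number the transitions of a run from 1, and regard all clocks as reset at position 0. The run *measures* the pair $(u,v)$, where $u<v$, if for some clock the last reset before transition $v$ occurs at position $u$.

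**Lemma 2.3.** *Let $\pi$ be a run on $\omega$ of an NTA with constants at most $\kappa$. Let $\omega'$ have the same actions as $\omega$, and timestamps $t'_i$ with $[\![t'_v-t'_u]\!]=[\![t_v-t_u]\!]$ for every pair measured by $\pi$. Then the transitions of $\pi$ also form a run on $\omega'$.*

*Proof.* At transition $v$, every clock has value $t_v-t_u$ for a measured pair $(u,v)$. The difference of two clocks is identically zero or equals $\pm(t_{u'}-t_u)$, where $u<u'$ are their last resets. In the second case $(u,u')$ is also measured. Hence every guard keeps its truth value. □

A *$K$-clock learner* asks membership queries on timed words and equivalence queries on $K$-clock NTAs. It stops when an equivalence query is answered positively. It may be randomized. The teacher answers correctly and may return any counterexample.

**Definition 2.4 (Forcing).** A set of targets *forces $T$ queries against $K$ clocks at length $h$* if the following holds for every $K$-clock learner. There are a target in the set and a teacher such that, with probability at least $1/2$, every equivalence query among the first $\lfloor T\rfloor$ queries receives a counterexample of length at most $h$.

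In that event the learner has spent $\lfloor T\rfloor$ queries without finishing and without seeing a long counterexample. The learner may know the set of targets in advance.

All our lower bounds remain valid if hypotheses may also have silent transitions. Lemma 2.3 applies to their runs once silent transitions are counted as events.

## 3 DECOY LANGUAGES FROM LINEAR CODES

Our teacher imitates a *decoy*: a language that no hypothesis recognizes, although on each single word it agrees with almost all targets.

**Lemma 3.1.** *Let $\mathcal D$ be a timed language, and let $\mathcal A$ be a random automaton with finitely many possible values. Suppose that*

- **(D1)** *on each timed word, $\mathcal A$ disagrees with $\mathcal D$ with probability at most $\varepsilon$;*
- **(D2)** *each $K$-clock NTA $\mathcal H$ disagrees with $\mathcal D$ on some word $\omega_{\mathcal H}$ of length at most $h$.*

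*Then the values of $\mathcal A$ force $1/(2\varepsilon)$ queries against $K$ clocks at length $h$.*

*Proof.* The teacher returns $\omega_{\mathcal H}$ whenever this is a counterexample to $\mathcal H$, and gives any correct answer otherwise.

Fix the learner's random choices. Consider the dialogue in which membership is answered according to $\mathcal D$ and each hypothesis $\mathcal H$ receives $\omega_{\mathcal H}$. Its first $\lfloor1/(2\varepsilon)\rfloor$ queries involve at most that many words. By (D1), with probability at least $1/2$ the target agrees with $\mathcal D$ on all of them. The real dialogue then begins in the same way. Averaging over the learner's choices yields a fixed target for which this happens with probability at least $1/2$. □

To obtain (D2), we store a binary matrix in the timestamps of a word. Reading an entry will occupy a clock, and the time intervals of the entries in one column will all overlap.

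**Definition 3.2 (Layout).** A *layout* with $R$ rows, $m$ columns and length $p$ consists of the following data.

- Each entry $(\rho,j)$, with $0\le\rho<R$ and $0\le j<m$, has two positions in $\{1,\dots,p\}$, its *opening* and its *closing*. All these positions are distinct. Within a column, all openings precede all closings.
- A positive integer $D$ is fixed. For a word $\omega$ of length $p$, the matrix $Z(\omega)\in\mathbb F_2^{R\times m}$ has a 0 in exactly those entries whose closing occurs $D$ time units after their opening.
- A *base word* $\omega_0$ of length $p$ has strictly increasing timestamps and $Z(\omega_0)=0$. The timestamp of each closing has a nonzero fractional part, shared by no other event except its opening.
- A set of *well-formed* words of length $p$ contains $\omega_0[Z,\eta]$ for every matrix $Z$ and all sufficiently small $\eta>0$. Here $\omega_0[Z,\eta]$ is obtained from $\omega_0$ by delaying by $\eta$ the closings of the entries where $Z$ is 1.

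Note that $Z(\omega_0[Z,\eta])=Z$.

**Example 3.3.** Take two rows, one column and $D=1$. Let the base word have timestamps $0.2,\ 0.4,\ 1.2,\ 1.4$. One clock can check $t_3-t_1=1$, or it can check $t_4-t_2=1$. A run that does the first cannot notice if $1.4$ is changed to $1.41$.

**Lemma 3.4.** *Suppose that a $K$-clock NTA $\mathcal H$, possibly with silent transitions, accepts $\omega_0$. Then there is a set $W$ of entries, at most $K$ in each column, such that $\mathcal H$ accepts $\omega_0[Z,\eta]$ whenever $Z$ vanishes on $W$ and $\eta>0$ is sufficiently small.*

*Proof.* Fix an accepting run and number all its transitions, including the silent ones. Let $e_j$ be the number of the transition that reads the last opening of column $j$. Let $\alpha_{\rho,j}$ be the common fractional part of the opening and closing of $(\rho,j)$.

Put $(\rho,j)$ in $W$ if, immediately after transition $e_j$, some clock was last reset at a time with fractional part $\alpha_{\rho,j}$. Different entries have different fractional parts, so each column contributes at most $K$ entries.

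Let $Z$ vanish on $W$. For each entry with $Z_{\rho,j}=1$, delay by $\eta$ every transition after $e_j$ whose time has fractional part $\alpha_{\rho,j}$. The only visible transition among these is the closing of $(\rho,j)$. The resulting visible word is therefore $\omega_0[Z,\eta]$. If a transition is delayed, so are all later transitions at the same time. Hence the times remain nondecreasing for small $\eta$.

Consider a measured pair $(u,v)$. If $t_v-t_u$ is not an integer, its region is unchanged for small $\eta$. If it is an integer, it changes only when exactly one of $u,v$ is delayed. Then both times have fractional part $\alpha_{\rho,j}$ for an entry with $Z_{\rho,j}=1$, and $u\le e_j<v$. The clock that measures $(u,v)$ puts $(\rho,j)$ in $W$, a contradiction. The claim follows from Lemma 2.3. □

Let $\mathcal C\subseteq\mathbb F_2^{R\times m}$ be a linear code. Its *decoy* $\mathcal D$ contains all timed words except the well-formed words $\omega$ with $Z(\omega)\in\mathcal C\setminus\{0\}$. For a set $S$ of entries, let $\mathcal L_S$ consist of

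- **(L1)** all words that are not well-formed;
- **(L2)** the well-formed words $\omega$ with $Z(\omega)\notin\mathcal C$;
- **(L3)** the well-formed words $\omega$ for which $Z(\omega)$ vanishes on $S$.

**Lemma 3.5.** *Suppose that*

- **(C1)** *for every set $W$ with at most $K$ entries per column, some nonzero codeword vanishes on $W$;*
- **(C2)** *every nonzero codeword has at least $w$ ones.*

*Form $S$ by drawing $k$ entries from each column, uniformly and independently. Then $\mathcal D$ and any automata for the languages $\mathcal L_S$ satisfy (D1) and (D2) with $\varepsilon=e^{-kw/R}$ and $h=p$.*

*Proof.* The languages $\mathcal L_S$ and $\mathcal D$ disagree on $\omega$ only if $Z(\omega)$ is a nonzero codeword vanishing on $S$. If this codeword has $w_j$ ones in column $j$, the probability of that event is
$$\prod_j(1-w_j/R)^k\le e^{-kw/R}.$$

For (D2), a hypothesis that rejects $\omega_0$ disagrees with $\mathcal D$ there. Otherwise, by Lemma 3.4 and (C1), it accepts a well-formed word $\omega_0[Z,\eta]$ with $Z\in\mathcal C\setminus\{0\}$. This word is not in $\mathcal D$. □

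We shall recognize $\mathcal L_S$ by a union of automata for (L1), (L2) and (L3). Because of (L1), the automata for the other two parts only have to be correct on well-formed words.

## 4 ONE STEP BEYOND REAL-TIME AUTOMATA

**Definition 4.1 (Span).** A one-clock NTA has *span $d$* if every path of $d$ consecutive transitions contains a transition that resets the clock.

The automata of span 1 are exactly the NRTAs.

**Theorem 4.2 (Threshold).** *Fix $d\ge1$.*

1. *A $d$-clock learner learns every target of span $d$ and description length $s$ with $O(s)$ equivalence queries.*
2. *If $d\ge2$, there is $\gamma_d>0$ such that, for all large $n$, the targets of span $d$ and size at most $n$ force $2^{\gamma_d n}$ queries against $d-1$ clocks at length $n$. This holds with a single action and with 1 as the only constant.*

*Proof.* (1) Consider a finite set of automata of span $d$, with constants at most $\kappa$. Encode event $v$ by the letter
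$$(\sigma_v,[\![t_v-t_{v-1}]\!],\dots,[\![t_v-t_{v-d}]\!]),$$
where $t_u=0$ for $u<0$. Each automaton becomes a finite automaton over these letters by remembering how many events ago it last reset its clock. The majority vote of the set is therefore regular over these letters. It is recognized by a $d$-clock NTA that resets its clocks in rotation.

For $s'=1,2,4,\dots$, start with all automata of span $d$ and description length at most $s'$. While candidates remain, submit their majority vote and discard those refuted by the counterexample. Each counterexample discards at least half of them, so the phase takes $O(s')$ queries. The target is never discarded, so the learner succeeds at the latest in the first phase with $s'\ge s$.

(2) We apply Lemma 3.5 with $k=1$, $K=d-1$, $R=d$, and $m$ a multiple of $2d$.

*The layout.* Let $p=2dm$ and $D=1$, and call every word of length $p$ well-formed. Each column takes $2d$ consecutive events: its $d$ openings in row order, followed by its $d$ closings in row order. In the base word, entry $(\rho,j)$ opens at time $2j+\alpha_{\rho,j}$ and closes one time unit later, where $\alpha_{\rho,j}=(dj+\rho+1)/(dm+1)$.

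*The code.* Let $r=m/(2d)$. Choose $\beta\in(0,1/2)$ whose binary entropy is less than $1/(2d)$. Then fewer than $2^r$ vectors in $\mathbb F_2^m$ have weight at most $\beta m$. We use the standard Toeplitz construction. For uniformly random bits $g_0,\dots,g_{m+r-2}$, let
$$\mathcal C_0=\Big\{z\in\mathbb F_2^m:\ \sum_{j=0}^{m-1}g_{i+j}z_j=0\ \text{ for }0\le i<r\Big\}.$$
For fixed $z\ne0$, these $r$ linear forms in $g$ have distinct last variables and are thus independent. Hence $z\in\mathcal C_0$ with probability $2^{-r}$. By a union bound, we can fix $g$ so that all nonzero vectors of $\mathcal C_0$ have weight greater than $\beta m$.

Let $\mathcal C$ consist of the matrices whose rows all lie in $\mathcal C_0$. Then (C2) holds with $w=\beta m$. If $W$ has at most $d-1$ entries per column, some row contains at most $m-m/d$ entries of $W$. This is less than $m-r\le\dim\mathcal C_0$, so a nonzero vector of $\mathcal C_0$ vanishes on them. Placing it in that row, with zeros elsewhere, proves (C1).

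*The targets.* An automaton reads an entry by resetting its clock at the opening and comparing it with 1 at the closing, $d$ events later. All transitions reset the clock except those strictly between these two events. This gives span $d$.

Part (L1) needs only a counter up to $p+1$. Part (L3) is a single path, which reads the chosen entry of each column.

For (L2), build for each row $\rho$ a chain of $m+r-1$ segments, numbered from 0, each reading $2d$ events. The locations also store a parity bit. Segment $J$ reads the entry in row $\rho$ of the current column and adds $g_J$ times this entry to the parity. The initial locations are the beginnings of segments $0,\dots,r-1$, with parity 0. The accepting locations are those with parity 1. On a well-formed word, the run starting in segment $i$ accepts exactly when row $\rho$ violates equation $i$.

For fixed $d$, the total size is $O(m)$ and at least $p$. By Lemmas 3.1 and 3.5, these targets force $\frac12e^{\beta m/d}$ queries. It remains to take $m$ as large as the size bound $n$ permits. □

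One-clock automata of size $n$ with one action and constant 1 recognize only $2^{O(n\log n)}$ languages. Already at span 2, therefore, a one-clock learner can improve on exhaustive search by at most a logarithmic factor in the exponent.

## 5 LEARNING NONDETERMINISTIC TIMED AUTOMATA WITH $K$ CLOCKS

We now allow arbitrary $k$-clock targets. Throughout this section, $K\ge2k$ or $K=k=1$. The learner knows $\Sigma$, $k$ and $K$, but has no bound on the target or on the counterexamples.

### 5.1 Schedules and cells

Different runs on the same word may measure very different pairs. We show that a limited number of ways of using $K$ clocks suffices to follow all of them.

**Definition 5.1 (Cells).** Fix $\kappa$. For a word $\omega$ and a set $G$ of pairs of positions, the *cell* $\mathrm{Cell}(\omega,G)$ consists of the words $\omega'$ that have the same actions as $\omega$ and satisfy $[\![t'_v-t'_u]\!]=[\![t_v-t_u]\!]$ for all $(u,v)\in G$ with $v\le|\omega|$.

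**Lemma 5.2.** *For every $\ell$ one can compute a family of $P_\ell\le2^{8k\ell/K}$ sets of pairs, called schedules, with the following properties.*

1. *For every run of a $k$-clock NTA on a word of length at most $\ell$, some schedule contains all measured pairs.*
2. *For every schedule $G$, every $\kappa$ and every word $\omega$ of length at most $\ell$, a $K$-clock NTA recognizes $\mathrm{Cell}(\omega,G)$.*

*Proof.* If $K=k=1$, take one schedule for each set of reset positions in $\{1,\dots,\ell\}$, consisting of the pairs measured under these resets. A single path with these resets recognizes the cell.

Suppose now that $K\ge2k$, and put $B=\lfloor K/(2k)\rfloor\ge K/(4k)$. Divide the positions $0,1,2,\dots$ into *blocks* of $B$ consecutive positions. Group the blocks into *epochs* of $k$ consecutive blocks. The positions up to $\ell$ lie in epochs $0,\dots,E$, where $E=\lfloor\ell/(kB)\rfloor$.

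A schedule is specified by sets of blocks $M_0=\emptyset,M_1,\dots,M_E$ such that, for $e\ge1$,
$$|M_e|\le k\quad\text{and}\quad M_e\subseteq M_{e-1}\cup\{\text{blocks of epoch }e-1\}.$$
For $u<v\le\ell$ with $v$ in epoch $e$, the schedule contains $(u,v)$ if $u$ lies in epoch $e$ or in a block of $M_e$. Each $M_e$ is chosen as a subset of at most $2k$ blocks. The number of schedules is therefore at most
$$4^{kE}\le2^{2\ell/B}\le2^{8k\ell/K}.$$

For (1), let $M_e$ consist of the blocks that contain the last resets of the clocks before epoch $e$ begins. If the run does not reach epoch $e$, let $M_e=\emptyset$. Such a last reset either lies in epoch $e-1$ or was already the last reset of its clock before epoch $e-1$. Hence these sets specify a schedule. If $(u,v)$ is measured, with $v$ in epoch $e$ and $u$ in an earlier epoch, then the block of $u$ belongs to $M_e$, as required.

For (2), use a single path that spells the actions of $\omega$. Say that $u$ is *needed at $v$* if $(u,v)\in G$. A discarded block never returns, so $u$ is needed at a possibly empty interval of positions starting at $u+1$. At any $v$, at most $kB+(kB-1)<K$ positions are needed.

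Assign any clock to position 0. At transition $v$, test for each needed $u$ that the clock assigned to $u$ lies in $[\![t_v-t_u]\!]$. Then reset a clock that is assigned to no needed position, and assign it to $v$. This path accepts exactly the cell. □

### 5.2 Constructing a hypothesis

The learner maintains a finite nonempty set $V$ of $k$-clock candidates and a length bound $\ell$. Let $\kappa$ bound the constants in $V$. Let $\mu(\omega)$ be the fraction of candidates that accept $\omega$. A word $\omega$ is *doubtful* if
$$|\omega|\le\ell\quad\text{and}\quad \frac1{2P_\ell}\le\mu(\omega)\le\frac12 .$$

**Lemma 5.3.** *If no word is doubtful, a $K$-clock NTA recognizes the language*
$$\mathcal M=\{\omega:\ |\omega|\le\ell,\ \mu(\omega)>1/2\}.$$

*Proof.* Let $\omega\in\mathcal M$. For each candidate accepting $\omega$, choose an accepting run and a schedule containing its measured pairs. Some schedule $G$ is chosen by more than a $1/(2P_\ell)$ fraction of $V$. By Lemma 2.3, all these candidates accept every word in $\mathrm{Cell}(\omega,G)$.

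Thus $\mu>1/(2P_\ell)$ throughout the cell. Since no word is doubtful, $\mu>1/2$ throughout the cell, that is, $\omega\in\mathrm{Cell}(\omega,G)\subseteq\mathcal M$. It follows that $\mathcal M$ is a union of cells of schedules. There are finitely many such cells, and Lemma 5.2(2) applies to each. □

These steps are effective. Classify the words of length at most $\ell$ by their actions and by the regions of all differences $t_v-t_u$. There are finitely many classes. Each is defined by linear inequalities with integer coefficients, so rational representatives can be computed. By Lemma 2.3, $\mu$ is constant on each class, and every cell is a union of classes. We can therefore find a doubtful word if one exists, and otherwise list the cells contained in $\mathcal M$.

When no word is doubtful, the learner picks any $\mathcal A\in V$ and builds a hypothesis for
$$\mathcal M\ \cup\ \{\omega\in\mathcal L(\mathcal A):|\omega|>\ell\}.\tag{1}$$
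The second part needs only the clocks of $\mathcal A$ and a counter in the locations. The hypothesis thus has at most $K$ clocks.

### 5.3 Learning algorithm, correctness and complexity analysis

**Algorithm 1: Learning with $K$ clocks**

```
 1  ℓ ← 0
 2  for s' = 1, 2, 4, ... do
 3      V ← all k-clock NTAs of description length at most s'
 4      while V is not empty do
 5          if some word ω is doubtful then
 6              ask a membership query on ω
 7          else
 8              build a hypothesis H for (1) and ask an equivalence query
 9              if the answer is positive then return H
10              ω ← the counterexample
11              if |ω| > ℓ then ℓ ← least multiple of ⌈K/k⌉ that is ≥ |ω|
12          delete from V the candidates that classify ω wrongly
```

The correct classification of a counterexample is the opposite of the one given by the hypothesis, so Line 12 needs no further query.

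**Theorem 5.4 (Correctness and termination).** *For every $k$-clock target and every teacher, Algorithm 1 terminates and returns a $K$-clock NTA recognizing the target language.*

*Proof.* Every query other than a successful equivalence query is of one of three kinds.

- A membership query deletes a fraction $\mu(\omega)$ or $1-\mu(\omega)$ of $V$. As $\omega$ is doubtful, this is at least $1/(2P_\ell)$.
- A *short* counterexample, of length at most $\ell$, contradicts $\mathcal M$. It deletes at least half of $V$.
- A *long* counterexample, of length greater than $\ell$, deletes the candidate $\mathcal A$ used in (1).

Hence every phase is finite. Once $s'$ reaches the description length of the target, the target belongs to $V$ and is never deleted. That phase must end at Line 9. □

**Theorem 5.5 (Complexity).** *Let $K\ge2k$ or $K=k=1$, and let the target have description length $s$. As long as all counterexamples have length at most $h$, Algorithm 1 makes at most $O(s\cdot2^{8kh/K})$ membership queries and $O(s+kh/K)$ equivalence queries.*

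*Proof.* Line 11 keeps $\ell<h+K/k$. Thus $P_\ell\le P:=2^{8}\cdot2^{8kh/K}$ throughout.

Phase $s'$ starts with fewer than $2^{s'+1}$ candidates. Each membership query multiplies their number by at most $1-1/(2P)$, and each short counterexample by at most $1/2$. The phase therefore has $O(s'P)$ membership queries and $O(s')$ short counterexamples. The values of $s'$ that are used sum to less than $4s$.

Each long counterexample increases $\ell$ by at least $K/k$. There are at most $kh/K+1$ of these in total. □

For one-clock targets the teacher can be implemented, even when $K>1$. The words of length at most $\ell$ are checked class by class. On longer words the hypothesis coincides with a one-clock automaton, so the decision procedure of [17] applies.

## 6 A MATCHING LOWER BOUND

The construction of Section 4 is not tight for large $K$. Its codewords may be confined to a single row, and its targets count events in their locations. We now use a code whose nonzero words occupy a constant fraction of the matrix. Its equations are invariant under rotation of the rows, so a small automaton can find the entries it needs with its clock.

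### 6.1 The code

We use the following consequence of Gallager's distance theorem for regular parity-check codes [11, Chapter 2], with column weight 3 and row weight 12.

> There is $\delta>0$ such that, for every sufficiently large multiple $m$ of 12, some code $\mathcal C_0\subseteq\mathbb F_2^m$ has minimum distance at least $\delta m$ and is defined by $m/4$ parity equations, each involving 12 coordinates.

Let $R=3K$, and take row indices modulo $R$. Given shifts $\theta_0,\dots,\theta_{m-1}\in\mathbb Z_R$, the *diagonal* $\rho$ of a matrix $Z$ is the vector $(Z_{\rho+\theta_j,\,j})_{0\le j<m}$. Let $\mathcal C$ consist of the matrices whose rows and diagonals all belong to $\mathcal C_0$.

**Lemma 6.1.** *If $m>32\,\delta^{-2}\ln(4R)$, the shifts can be chosen so that $\mathcal C$ satisfies (C1), and (C2) with $w=\delta^2mR/2$.*

*Proof.* The code is defined by $2R\cdot m/4=Rm/2$ homogeneous equations. Vanishing on $W$ adds at most $Km=Rm/3$ more. There are $Rm$ unknowns, so a nonzero solution exists. This proves (C1) for any shifts.

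Choose the shifts uniformly and independently, and let $\zeta$ be a primitive $R$-th root of unity. For $0<a<R$, the random variable $\zeta^{a\theta_j}$ has mean zero. Hoeffding's inequality, applied to the real and imaginary parts, gives
$$\Pr\Big[\,\Big|\sum_j\zeta^{a\theta_j}\Big|>\delta m/2\,\Big]\le4e^{-\delta^2m/32}<1/R .$$
Fix shifts for which none of these $R-1$ events occurs.

Let $A$ be the circulant matrix in which $A_{\rho,\rho'}$ is the number of $j$ with $\rho=\rho'+\theta_j$. This is the number of entries shared by row $\rho$ and diagonal $\rho'$. The characters of $\mathbb Z_R$ form an orthogonal eigenbasis of $A$. The constant vector has eigenvalue $m$. By the choice of shifts, all other eigenvalues have modulus at most $\delta m/2$.

Take a nonzero codeword of weight $w'$. Let $U$ be its set of nonzero rows, $U'$ its set of nonzero diagonals, and $y=\sqrt{|U||U'|}>0$. Each nonzero row or diagonal has at least $\delta m$ ones, so $w'\ge\delta m\max(|U|,|U'|)\ge\delta my$.

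Every one of the codeword lies in a row from $U$ and a diagonal from $U'$. Splitting the indicator vectors into their constant and orthogonal parts gives
$$\delta my\ \le\ w'\ \le\ \mathbf 1_U^{\top}A\,\mathbf 1_{U'}\ \le\ \frac{my^2}{R}+\frac{\delta my}{2}.$$
Hence $y\ge\delta R/2$ and $w'\ge\delta^2mR/2$. □

### 6.2 The targets

The actions are $a$, $b$ and $\#$. Let $L=2Rm$. A word is *well-formed* if it consists of $L$ consecutive *slots*, numbered from 0, where slot $i$ has two events:

- a *data event* at a time in $(i,i+1)$, with action $a$ if $(i\bmod2R)<R$ and action $b$ otherwise;
- the action $\#$ at time $i+1$.

Entry $(\rho,j)$ opens at the data event of slot $2Rj+\rho$ and closes at the data event of slot $2Rj+R+\rho$. We set $D=R$. In the base word, the opening and closing of each entry have the same rational fractional part, and different entries have different fractional parts. This is a layout of length $p=2L=12Km$. Its openings are exactly the events with action $a$.

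**Lemma 6.2.** *If $S$ has between 1 and $k$ entries in each column, then $\mathcal L_S$ is recognized by a $k$-clock NTA of size $O(km)$ with constants at most $L$. The implied constant does not depend on $K$.*

*Proof.* *Part (L1).* A word fails to be well-formed exactly when one of the following holds.

1. Its action sequence is not in $((a+b)\#)^+$.
2. Some event has $t_v=t_{v-1}$.
3. Some $\#$ does not occur exactly one time unit after the previous $\#$, or after time 0 if it is the first.
4. Its last timestamp differs from $L$.
5. For some $j<m$, a $b$ occurs at a time in $(2Rj,2Rj+R)$, or an $a$ occurs at a time in $(2Rj+R,2Rj+2R)$.

Each of the first four conditions is recognized by a one-clock automaton of constant size. The fifth needs $O(m)$ transitions and a clock that is never reset.

*Jumps.* From now on the input is well-formed. Suppose that clock $x$ was last reset at the data event of slot $i$, and let $e\ge1$. The $\#$ at time $i+e$ is the only $\#$ at which $e-1<x<e$. An automaton can wait in a self-loop and leave it on a $\#$ with this guard. The next event is then the data event of slot $i+e$.

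We call this a *jump to offset $e$*. It has constant size, does not reset $x$, and does not require knowledge of $i$. An entry is read by resetting $x$ at its opening, jumping to offset $R$, and comparing $x$ with $R$ at the data event.

*Part (L2).* Take an equation of $\mathcal C_0$, on columns $j_1<\dots<j_{12}$. We build one automaton that looks for a row violating this equation, and one that looks for a diagonal violating it.

Each begins by guessing an opening in column $j_1$, using action $a$ and the guard $2Rj_1<x<2Rj_1+R$. After reading entry $(\rho,j)$, it must reach entry $((\rho+\lambda)\bmod R,\ j')$, where $j'$ is the next column of the equation. Here $\lambda=0$ for rows and $\lambda=(\theta_{j'}-\theta_j)\bmod R$ for diagonals. In both cases $\lambda$ does not depend on $\rho$.

The clock was last reset at the opening of $(\rho,j)$. The offset of the required opening is
$$2R(j'-j)+\lambda\quad\text{if }\rho+\lambda<R,\qquad\quad 2R(j'-j)+\lambda-R\quad\text{otherwise.}$$
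In either case, the other of these two offsets points to a slot with action $b$. The automaton therefore guesses one of the two jumps and requires action $a$ at its end. It never stores $\rho$.

After reading twelve entries, it moves to an accepting sink if their sum is odd. There are $m/2$ such automata, each with one clock and of constant size. Together they accept a well-formed word $\omega$ exactly when $Z(\omega)\notin\mathcal C$.

*Part (L3).* In each column, the automaton visits the openings of the entries of $S$ in order, and resets clock $x_i$ at the $i$-th one. It then visits their closings in order, and requires $x_i=R$ at the $i$-th one. After the last column it moves to an accepting sink.

The slots to be visited form a fixed increasing sequence. The first is found by a guard on the absolute time. Every later one is found by a jump using $x_1$, whose last reset lies in a known slot. This takes size $O(km)$. All constants used are at most $L$. □

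**Theorem 6.3 (Lower bound).** *There are constants $c_0,c_1>0$ with the following property. Let $1\le k\le K$ and $h\ge c_1K\log(2K)$. Then the $k$-clock NTAs over three actions, of size at most $c_1kh/K$ and with constants at most $h$, force*
$$2^{c_0kh/K}$$
*queries against $K$ clocks at length $h$.*

*Proof.* Put $m=12\lfloor h/(144K)\rfloor$. Then $L\le p=12Km\le h$. If $c_1$ is large enough, then $m\ge h/(24K)$, and $m$ is large enough for Gallager's theorem and for Lemma 6.1.

By Lemmas 3.5 and 6.1, conditions (D1) and (D2) hold with $\varepsilon=e^{-\delta^2km/2}$. Lemma 6.2 provides targets of the stated size. By Lemma 3.1, they force $\frac12e^{\delta^2km/2}$ queries. This is at least $2^{c_0kh/K}$ for small $c_0$ and large $c_1$. □

### 6.3 Consequences for one-clock automata

In the next two corollaries the alphabet has three actions.

**Corollary 6.4.** *Let $K(N)\ge1$. Consider one-clock targets of description length at most $N$, and count the queries made while all counterexamples have length at most $N$. A polynomial bound in $N$ is achievable by $K(N)$-clock learners if and only if $K(N)=\Omega(N/\log N)$.*

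*Proof.* Sufficiency follows from Theorem 5.5. Suppose that $K(N)$ is not $\Omega(N/\log N)$, and fix a large constant $g$. For infinitely many $N$ we have $K=K(N)\le N/(g\log N)$.

Put $h=K\lfloor g\log N\rfloor\le N$. Since $g$ is large and $K\le N$, Theorem 6.3 applies. Its targets have size $O(\log N)$ and constants at most $N$, so their description length is $O(\log^2N)$. They force $\Omega(N^{c_0g})$ queries. As $g$ is arbitrary, no polynomial bound holds. □

**Corollary 6.5.** *There is $c>0$ such that, for all large $n$, one-clock targets of size at most $n$ and description length $O(n^2)$ force $2^{cn}$ queries against $\lfloor2^{cn}\rfloor$ clocks at length $2^{O(n)}$.*

*Proof.* Apply Theorem 6.3 with $k=1$, $K=\lfloor2^{cn}\rfloor$ and $h=K\lfloor n/c_1\rfloor$, for a sufficiently small $c$. Each constant has $O(n)$ bits. □

Finally, we return to the residual automata of [4]. A *configuration* is a location together with a clock value. Call a one-clock NTA $\mathcal A$ *residual* if, for every configuration in which some run ends, the language accepted from it equals $\{\omega':\omega\omega'\in\mathcal L(\mathcal A)\}$ for some word $\omega$.

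**Corollary 6.6.** *Theorem 4.2(2) and the case $k=1$ of Theorem 6.3 remain true for residual targets, with one additional action and different constants $\gamma_d,c_0,c_1$.*

*Proof.* Let $\mathcal A$ be the random target of either construction. It has locations $q_1,\dots,q_r$, where $r=O(m)$. Let $a$ be one of its actions and $f$ a fresh action. Choose $y\in\{a,f\}^m$ uniformly at random.

Add an initial location $q_0$ and a deterministic automaton starting there, in which the action sequence $f\,y\,a^i f\,a$ leads to $q_i$ for $0\le i\le r$. Sharing common prefixes, this takes size $O(m)$. The new locations are not accepting, and the new guards are trivial. All new transitions reset the clock, with one exception: the last transition into $q_i$ does not reset if $\mathcal A$ has a non-resetting transition into $q_i$. This preserves the span.

The old locations have no $f$-transitions. On a word starting with $f$, only the run from $q_0$ survives the first event. A location whose incoming transitions all reset occurs only with clock value 0. Any other $q_i$ can be reached with any clock value by choosing the last delay. Thus every reachable configuration is the only configuration reached by some word, and the new automaton is residual.

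Keep the same decoy, which contains no word with an $f$. Condition (D2) is unaffected. Words that do not start with $f$ are accepted exactly when $\mathcal A$ accepts them. A word that starts with $f$ is accepted only if its actions start with $fy$, which has probability at most $2^{-m}$. Hence (D1) holds with $\max(\varepsilon,2^{-m})$, and Lemma 3.1 applies. □

## 7 CONCLUSION AND DISCUSSION

We have determined the rate at which clocks can be exchanged for queries in learning nondeterministic timed automata. For $k$-clock targets, $K$-clock hypotheses and counterexamples of length $h$, the optimal exponent is $\Theta(kh/K)$ in the common range of Theorems 5.5 and 6.3. For one-clock targets and hypotheses, a polynomial number of queries in the size of the target suffices for real-time automata. It no longer suffices once the clock may skip one reset at a time, even if the target is residual.

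The results concern queries only. Algorithm 1 enumerates candidates and may build very large hypotheses, and for targets with several clocks it treats the teacher as an oracle. The lower bounds are measured against the nondeterministic target. They do not exclude a bound that is polynomial in the size of a deterministic equivalent, when one exists. We leave that question open, together with the exact exponent when $k\le K<2k$ and $k$ grows.
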